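# One Mildly Overparametrized Neural Net can Memorize Every Training Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge, Wang and Zhao (2019) showed that a frozen random layer followed by quadratic neurons can be trained to memorize $n$ samples with $O(n)$ trainable parameters. Their data are fixed before the network is drawn. We ask how many trainable parameters a single network needs if, on every training set of $n$ separated points in $\mathbb R^d$, all second-order stationary points are to have zero loss. Kernel arguments need $\Omega(nd)$. We show that $n+O(\sqrt{nd})$ suffice, and that perturbed gradient descent then memorizes every such training set in polynomial time. For $d\ge3$ the excess $\sqrt{nd}$ is optimal among all models whose guarantee survives small perturbations of the model.

## 1 Introduction

Neural networks trained by local search can fit arbitrary labels. Ge, Wang and Zhao (2019) proved this in the mildly overparametrized regime, where the number of trainable parameters is within a constant factor of the number of samples $n$. Their network has a frozen random layer followed by quadratic neurons with output weights $\pm1$. Every second-order stationary point of its loss fits the data, so perturbed gradient descent succeeds.

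In that theorem the inputs are chosen first and randomly perturbed, and the frozen layer is drawn independently of them. Each particular network still fails on some training sets. However, a frozen layer is often built once and then reused, possibly on data chosen by someone who has seen it. This suggests reversing the quantifiers. *Can one fixed, mildly overparametrized network have a good landscape on all training sets at once?*

There is a reason to expect that it cannot. By a classical topological argument, any family of fewer than about $nd/2$ continuous features becomes linearly dependent on some $n$ points of $\mathbb R^d$. This rules out the network of Ge et al. with any first layer, and it rules out every proof based on a positive definite neural tangent kernel (NTK). In this paper we show that negative curvature gets around the obstruction, and we determine how many extra parameters it takes.

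### 1.1 Our Results

Inputs lie in the unit ball of $\mathbb R^d$, with $d\ge3$, at pairwise distance at least $1/\mathrm{poly}(n,d)$. Labels are arbitrary real numbers.

**Theorem 1 (Informal).** There is a network with a frozen part of polynomial size and at most $n+30\sqrt{nd}$ trainable parameters such that, on every training set, every second-order stationary point has zero loss. Perturbed gradient descent reaches loss $\varepsilon$ in polynomial time from any initialization.

For $d=o(n)$ this is $(1+o(1))n$ parameters. The network keeps two of the quadratic neurons of Ge et al., one of each sign, and adds a linear neuron. The formal statement is Theorem 4. Our second result shows that no architecture can reduce the excess by more than a constant factor.

**Theorem 2 (Informal).** Take any model with fewer than $n+\lfloor\sqrt{nd}/16\rfloor$ trainable parameters, and any initialization. After an arbitrarily small perturbation of the model, the initialization is a strict local minimum with positive loss on some training set. For analytic models, almost every perturbation has this effect.

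The formal statement is Theorem 6. The proof rests on a quantitative form of the Mairhuber–Curtis theorem (Theorem 5): for any $n$ continuous functions on $\mathbb R^d$, some $n$ points give an interpolation matrix of corank $\Omega(\min\{n,\sqrt{nd}\})$. This order is sharp.

We count only trainable parameters. The frozen part in Theorem 1 is larger than $O(n)$, and Theorem 2 allows a frozen part of any size. Theorem 2 concerns exact memorization, and the loss at its local minimum may be small. It also leaves room for exceptional models that a small perturbation destroys. For those we prove the weaker bound $\max\{n,\sqrt{nd/6}\}$, which still matches the total in Theorem 1 up to a constant factor.

### 1.2 Related Works

**Training with Few Parameters.** After Ge et al. (2019), training guarantees with $\tilde O(n)$ parameters were obtained for random inputs by Daniely (2020), Montanari and Zhong (2022) and Bombari et al. (2022). Bresler and Nagaraj (2020) treat any fixed $\Delta$-separated training set with $\tilde O(n/\Delta^4)$ random neurons. Madden and Thrampoulidis (2024) prove that the Jacobian has full rank for generic inputs. These guarantees do not hold for all training sets at once, and by Proposition 1 a full-rank Jacobian at a fixed initialization cannot.

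**Representation Power.** Small networks can represent every separated training set (Yun et al., 2019; Vardi et al., 2022). The weights are constructed from the data, and the results do not describe the landscape.

**Landscapes for Arbitrary Data.** Two-layer networks with $n$ hidden neurons, hence about $nd$ parameters, have no spurious valleys (Venturi et al., 2019). An added exponential neuron removes all finite bad local minima of a regularized loss, but the parameters may then diverge (Liang et al., 2018; Kawaguchi and Kaelbling, 2020). Absence of bad local minima alone does not give an efficient algorithm, since saddles can be very flat (Furman et al., 2026). We know of no earlier model with $o(nd)$ parameters whose second-order stationary points fit every separated training set.

**Regular Maps.** A map is $n$-regular if it sends any $n$ distinct points to independent vectors. Lower bounds on the target dimension begin with Mairhuber (1956) and Curtis (1959), and continue with Boltjanskiĭ et al. (1960) and Cohen and Handel (1978). Blagojević et al. (2016) use mod $p$ Chern classes on configuration spaces, and we use the same classes. These works force corank one. We force large corank by combining the classes with the Porteous formula, at a prime chosen to make the determinant computable.

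**Second-Order Conditions.** Comparing the negative index of a Hessian with the corank of a Jacobian is a standard test for openness in control theory (Agrachev and Sachkov, 2004, Chapter 20). That comparison underlies Lemmas 4 and 5.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma_i$ for the $i$-th largest singular value. Throughout, $n\ge2$, $d\ge3$, and $B$ is the closed unit ball of $\mathbb R^d$. Fix any $\Delta\in(0,2/(n\sqrt d)]$, and let
$$\mathcal X=\{(x_1,\dots,x_n)\in B^n:\ \|x_i-x_j\|\ge\Delta\text{ for }i\ne j\}.$$

A *model* with $P\ge1$ parameters is a function $F:\mathbb R^P\times B\to\mathbb R$ such that $F$, $\nabla_\theta F$ and $\nabla^2_\theta F$ are continuous. Frozen weights are part of $F$. Given inputs $X$ and labels $y\in\mathbb R^n$, the residuals are $\delta_j=F(\theta,x_j)-y_j$ and the loss is $f(\theta)=\frac12\|\delta\|^2$.

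Let $J\in\mathbb R^{n\times P}$ have rows $\nabla_\theta F(\theta,x_j)^T$, and let $H_\delta=\sum_j\delta_j\nabla_\theta^2F(\theta,x_j)$. Then
$$\nabla f=J^T\delta,\qquad \nabla^2f=J^TJ+H_\delta.\tag{1}$$
The NTK matrix is $JJ^T$. The *corank* of $J$ is $n-\operatorname{rank}J$.

### 2.2 Network Architectures

**The network of Ge et al.** A frozen layer computes $z(x)\in\mathbb R^k$, and the output is $\sum_{i\le 2k+2}a_i(w_i^Tz(x))^2$ with fixed signs $a_i$. They take $k=2\lceil\sqrt n\rceil$.

**Our network.** The first layer is a fixed $\Lambda$-Lipschitz map $\phi:B\to\mathbb R^N$, with $\|\phi\|\le1$, $N\ge n$ and $\Lambda\ge1$. Set
$$t=\lceil2\sqrt{nd}\rceil,\qquad s=\Big\lfloor\frac n{2d+2}\Big\rfloor,\qquad L=\Big\lceil\frac{3t}{s+1}\Big\rceil .$$
Draw $G_0\in\mathbb R^{n\times N}$ and $G_1,\dots,G_L\in\mathbb R^{6t\times N}$ with independent standard Gaussian entries, and freeze them. With $z_l(x)=G_l\phi(x)$, the output is
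$$F(\theta,x)=w^Tz_0(x)+\sum_{l=1}^L\Big[(u^Tz_l(x))^2-(v^Tz_l(x))^2\Big].\tag{2}$$
The trainable parameters are $\theta=(w,u,v)$, and their number is $n+12t\le n+30\sqrt{nd}$.

The two quadratic neurons are shared over $L$ patches, as in a convolutional layer. If $n\ge400d^3$, then $L=1$ and there is no sharing.

**The first layer.** Let $\Phi=[\phi(x_1),\dots,\phi(x_n)]$ and $\sigma(X)=\sigma_n(\Phi)\le1$. Our guarantee holds whenever $\sigma(X)>0$. For $\phi(x)=x^{\otimes2p}$, this is the deterministic hypothesis in Theorem 6 of Ge et al. To cover all of $\mathcal X$ at polynomial size, we use the Fourier features of Rahimi and Recht (2007).

**Lemma 1.** There is a layer $\phi$ of cosine neurons, with $N,\Lambda\le\mathrm{poly}(n,d,1/\Delta)$, such that $\sigma(X)\ge1/2$ for all $X\in\mathcal X$.

### 2.3 Benign landscapes and perturbed gradient descent

A *second-order stationary point* is a point with $\nabla f=0$ and $\nabla^2f\succeq0$. For a model $E$, let $\|E\|_r$ be the maximum of $|E|+\|\nabla_\theta E\|+\|\nabla^2_\theta E\|$ over $\|\theta\|\le r$ and $x\in B$.

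**Definition 1.** A model $F$ is *benign* if, for all $X\in\mathcal X$ and all $y$, every second-order stationary point has zero loss. It is *stably benign* if for every $r$ there is $\eta>0$ such that every model $F'$ with $\|F'-F\|_r\le\eta$ has this property within the ball $\|\theta\|\le r$.

Stability means, for example, that the guarantee survives a sufficiently fine rounding of the frozen weights.

We train with the perturbed gradient descent (PGD) algorithm of Jin et al. (2017).

**Theorem 3 (Jin et al., 2017).** Let $g:\mathbb R^P\to[0,\infty)$ have an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. Let $\varepsilon_0\le\ell^2/\rho$ and $\Gamma\ge g(\theta_0)$. With probability at least $1-\zeta$, PGD started at $\theta_0$ returns a point with $\|\nabla g\|\le\varepsilon_0$ and $\nabla^2g\succeq-\sqrt{\rho\varepsilon_0}\,I$ within
$$O\Big(\frac{\ell\Gamma}{\varepsilon_0^{2}}\log^4\frac{P\ell\Gamma}{\varepsilon_0^2\zeta}\Big)$$
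iterations.

We also use three features of the algorithm. Its step size is at most $1/\ell$. It adds noise of norm at most $\varepsilon_0/\ell$, and only where $\|\nabla g\|\le\varepsilon_0$. After each perturbation it takes a fixed number of gradient steps, and if the objective is then not below its value before the perturbation, it stops and returns that earlier point.

## 3 Warm-up: Kernel Arguments Need $nd$ Parameters

We start from the classical obstruction, in a form that keeps the points separated. Proofs are in Appendix A.

**Lemma 2 (after Boltjanskiĭ et al., 1960).** Let $\psi:B\to\mathbb R^Q$ be continuous, with $Q<d\lfloor n/2\rfloor$. Then there are $X\in\mathcal X$ and $\delta\ne0$ with $\sum_j\delta_j\psi(x_j)=0$.

Three choices of $\psi$ give three consequences.

**Proposition 1.**

1. If the network of Ge et al., with any continuous first layer, can represent all labels on all $X\in\mathcal X$, then $\binom{k+1}2\ge d\lfloor n/2\rfloor$.
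2. If a model has $P<d\lfloor n/2\rfloor$, then for every $\theta_0$ there is a training set with $X\in\mathcal X$ on which the NTK at $\theta_0$ is singular and $\theta_0$ is a critical point with positive loss.
3. Every benign model has $P\ge\max\{n,\sqrt{nd/6}\}$.

By the first part, $k=2\lceil\sqrt n\rceil$ fails for $d\ge5$ and large $n$. By the second, a model with $o(nd)$ parameters must have bad critical points. The most one can hope for is that all of them are strict saddles.

## 4 A Fixed Net for Fitting Every Training Set

In this section we analyze the network (2). Detailed proofs are in Appendix B.

### 4.1 Optimization landscape

Define
$$Z=[z_0(x_1),\dots,z_0(x_n)]\in\mathbb R^{n\times n},\qquad M(\delta)=\sum_{j=1}^n\delta_j\sum_{l=1}^Lz_l(x_j)z_l(x_j)^T.$$
Then $\nabla_wf=Z\delta$ and $H_\delta=\operatorname{diag}(0,2M(\delta),-2M(\delta))$. As in Ge et al., the two signs turn every large eigenvalue of $M$ into negative curvature.

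An adversary who picks the inputs has $nd$ degrees of freedom, while lowering the rank of $Z$ by $t$ imposes $t^2$ conditions. So the linear neuron should miss fewer than $t\asymp\sqrt{nd}$ directions. The quadratic neurons have only $O(t)$ parameters, but $M$ has order $t^2$ entries, too many for the adversary to cancel. The next lemma makes both counts precise. Put $R_0=100(N+d+\Lambda)$.

**Lemma 3.** With probability at least $1-2^{-n}$, we have $\|G_l\|\le R_0$ for all $l$, and the following hold for every $X\in B^n$ and every $0<\kappa\le(\sigma(X)/R_0)^{77}$.

(a) At most $t-1$ singular values of $Z$ are smaller than $\kappa$.

(b) Every $\delta\in\mathbb R^n$ satisfies $\|Z\delta\|\ge\kappa\|\delta\|$ or $\sigma_t(M(\delta))\ge\kappa\|\delta\|$.

When the gradient is small, (b) gives $t$ directions of negative curvature for $H_\delta$. By (a), the linear neuron can cancel their first-order effect on the outputs, up to at most $t-1$ linear constraints. One direction therefore survives. Write $\omega=(u,v)$.

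**Lemma 4 (Optimization Landscape).** On the event of Lemma 3, for all such $X$ and $\kappa$, and all $y$ and $\theta$, either $\|\nabla_wf\|\ge\kappa\|\delta\|$, or there is $\xi=(\xi_w,\xi_\omega)$ with
$$\|\xi_\omega\|=1,\qquad\|\xi_w\|\le\|\omega\|/\kappa^2,\qquad \xi^T\nabla^2f\,\xi\le-2\kappa\|\delta\|.$$

### 4.2 Optimizing the network

Following Ge et al., we add a small weight decay to keep the iterates bounded. Here $\xi_w$ grows with $\omega$, so uniform weight decay could hide the negative curvature. We therefore use two rates:
$$g(\theta)=f(\theta)+\frac{\gamma^2}2\|w\|^2+\frac\gamma2\|\omega\|^2 .$$

**Theorem 4 (Main theorem for the fixed network).** With probability at least $1-2^{-n}$ over the frozen weights, the network (2) has the following properties simultaneously for all $X\in B^n$ with $\sigma(X)>0$ and all $y\in\mathbb R^n$.

1. Every second-order stationary point of $f$ has zero loss.
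2. Let $\theta_0$ be arbitrary, $0<\sigma\le\sigma(X)$, $\Gamma\ge f(\theta_0)+\frac12\|\theta_0\|^2+1$ and $\varepsilon,\zeta\in(0,1)$. With probability at least $1-\zeta$ over its own noise, PGD on $g$ started at $\theta_0$ returns a point with $f\le\varepsilon$ within $\mathrm{poly}(N,d,\Lambda,1/\sigma,\Gamma,1/\varepsilon,\log(1/\zeta))$ iterations. Its hyperparameters, including $\gamma$, depend on the data only through $\sigma$ and $\Gamma$.

On the same event, if the first layer is that of Lemma 1, the network is stably benign.

## 5 Smaller Models Have Bad Local Minima

We now reverse the argument of Section 4 for an arbitrary model. Detailed proofs are in Appendix C.

Call $\theta_0$ a *trap* for a model if, for some $X\in\mathcal X$ and some $y$,
$$f(\theta_0)>0,\qquad\nabla f(\theta_0)=0,\qquad\nabla^2f(\theta_0)\succ0 .$$
Let $\mathcal E$ be the finite-dimensional space of polynomials $E(\theta,x)$ of degree at most $2$ in $\theta$ and at most $n-1$ in $x$.

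**Lemma 5.** Fix a model $F$, a point $\theta_0$, inputs $X\in\mathcal X$ and a unit vector $\delta$ with $J^T\delta=0$. Suppose that the restriction of $H_\delta$ to $\ker J$ has fewer negative eigenvalues than the corank of $J$. Then there is $E\in\mathcal E$ such that $\theta_0$ is a trap for $F+\eta E$, for every $\eta>0$.

Suppose a stably benign model has corank $c\ge1$ somewhere. Applying the lemma to $\delta$ and $-\delta$ shows that $H_\delta$ has at least $c$ eigenvalues of each sign on $\ker J$. This space has dimension $P-n+c$, so $P-n\ge c$. The excess must therefore be at least the largest corank that an adversary can produce. The next theorem shows that this corank is large for every choice of features.

**Theorem 5 (Forced corank).** Let $\tau\ge1$ be an integer with $4\tau\le n$ and $32\tau^2\le nd$. For every continuous $\psi:B\to\mathbb R^P$ with $P\le n+\tau$, there is $X\in\mathcal X$ such that $\psi(x_1),\dots,\psi(x_n)$ span a space of dimension at most $n-\tau$.

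The order is optimal: by Lemmas 1 and 3(a), the $n$ coordinates of $z_0$ have corank less than $2\sqrt{nd}$ on all of $\mathcal X$. Combining Theorem 5 with Lemma 5 gives the lower bound.

**Theorem 6 (Main lower bound).** Let $F$ be a model with $P<n+\lfloor\sqrt{nd}/16\rfloor$, and let $\theta_0\in\mathbb R^P$. The set of $E\in\mathcal E$ for which $\theta_0$ is a trap for $F+E$ is dense in $\mathcal E$. If $F$ is real analytic near $\{\theta_0\}\times B$, its complement has Lebesgue measure zero.

Consequently, the least number $P^*$ of parameters of a stably benign model satisfies
$$n+\lfloor\sqrt{nd}/16\rfloor\ \le\ P^*\ \le\ n+30\sqrt{nd}.$$

## 6 Conclusion

A single network can have a stably benign landscape on all separated training sets, and this takes $n+\Theta(\sqrt{nd})$ trainable parameters. A positive definite kernel takes $\Omega(nd)$. So once the data may depend on the network, the second-order approach of Ge et al. reaches a regime that kernel arguments cannot.

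Three questions remain open. Can the frozen part also have size $O(n)$? Does the bound on the excess hold without stability? And what is the excess for $d=2$, where the Chern classes in our proof vanish?

## A Omitted Proofs for Sections 2 and 3

We use the standard volume bound: for $h\le1$, every subset of the unit ball of a $D$-dimensional normed space contains an $h$-net of itself of size at most $(3/h)^D$.

**Proof of Lemma 1.** Let $\nu^2=2\ln(8n)/\Delta^2$ and $\Lambda^2=2\nu^2d$. Draw independent $r_1,\dots,r_m\sim\mathcal N(0,\nu^2I)$ and set
$$\phi(x)=m^{-1/2}(\cos r_i^Tx,\ \sin r_i^Tx)_{i\le m}.$$
Then $\langle\phi(x),\phi(x')\rangle=K(x-x')$, where $K(a)=\frac1m\sum_i\cos r_i^Ta$.

By Markov's inequality, $\frac1m\sum_i\|r_i\|^2\le\Lambda^2$ with probability at least $1/2$. In that case $\phi$ and $K$ are $\Lambda$-Lipschitz.

On the shell $\Delta\le\|a\|\le2$ we have $0\le\mathbb EK(a)\le1/(8n)$. Take a $1/(8n\Lambda)$-net of the shell, of size at most $(48n\Lambda)^d$. By Hoeffding's inequality, $|K-\mathbb EK|>1/(4n)$ at a given point with probability at most $2e^{-m/(32n^2)}$.

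So for a suitable $m=\Theta(n^2d\log(n\Lambda))$, some draw is $\Lambda$-Lipschitz and has $|K|\le1/(2n)$ on the whole shell. Gershgorin's theorem then gives $\Phi^T\Phi\succeq I/2$ for all $X\in\mathcal X$. ∎

**Proof of Lemma 2.** Place $\lceil n/2\rceil$ centers $c_i$ symmetrically on a diameter of $B$, with spacing $2\Delta$. The balls of radius $\Delta/2$ around them lie in $B$, since $n\Delta\le2$. Let $m=\lfloor n/2\rfloor$. For $a=(a_1,\dots,a_m)$ in the unit sphere of $(\mathbb R^d)^m$, put
$$\Psi(a)=\sum_{i:\,a_i\ne0}\|a_i\|\Big[\psi\Big(c_i+\frac{\Delta a_i}{2\|a_i\|}\Big)-\psi\Big(c_i-\frac{\Delta a_i}{2\|a_i\|}\Big)\Big].$$
This is a continuous odd map $S^{md-1}\to\mathbb R^Q$, so it has a zero by the Borsuk–Ulam theorem. The zero is a nontrivial linear relation among the features of $\Delta$-separated points. Complete these to $n$ points using the unused balls, and give the added points coefficient zero. ∎

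**Proof of Proposition 1.** For part 1, suppose the inequality fails and apply Lemma 2 to $\psi=zz^T$. Every output vector of the network is orthogonal to the resulting $\delta$, so $y=\delta$ cannot be represented.

For part 2, take $\psi=\nabla_\theta F(\theta_0,\cdot)$ and $y_j=F(\theta_0,x_j)-\delta_j$.

For part 3, first suppose $P<\sqrt{nd/6}$. For any $\theta_0$, the map $\psi=(\nabla_\theta F,\nabla_\theta^2F)(\theta_0,\cdot)$ has target dimension
$$P(P+3)/2\le2P^2<nd/3\le d\lfloor n/2\rfloor .$$
Hence there are $X\in\mathcal X$ and $\delta\ne0$ with
$$J^T\delta=0,\qquad H_\delta=0.\tag{3}$$
With labels as in part 2, equation (1) shows that $\theta_0$ is second-order stationary with positive loss.

Now suppose $P<n$. Fix $X$, and choose $\theta_0$ at which the rank of $J$ is maximal. By the constant rank theorem, the output vectors near $\theta_0$ form a $C^2$ submanifold of $\mathbb R^n$ of positive codimension. Let $y$ lie a short distance along a normal from the output at $\theta_0$. Then $\theta_0$ is a local minimum with positive loss. ∎

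## B Omitted Proofs for Section 4

### B.1 Properties of the frozen features

We need a crude version of an estimate of Szarek (1991).

**Lemma 6.** Let $T$ be a fixed matrix with $\sigma_b(T)\ge\beta>0$. Let $A$ be a standard Gaussian matrix with at least $b$ rows. For $1\le t\le b$ and $\epsilon>0$,
$$\Pr[\sigma_{b-t+1}(AT)\le\beta\epsilon]\le(b^{3/2}\epsilon)^{t^2}.$$

*Proof.* Let the columns of $U$ be the top $b$ left singular vectors of $T$. Then $\sigma_i(AT)\ge\beta\sigma_i(AU)$, and $C=AU$ is standard Gaussian with $b$ columns.

If $\sigma_{b-t+1}(C)\le\epsilon$, then $\|Ca\|\le\epsilon\|a\|$ on a $t$-dimensional subspace. In a $b\times t$ basis matrix of this subspace, choose the set $I$ of $t$ rows whose minor is largest in absolute value. By Cramer's rule, the subspace has a basis that equals the identity on $I$ and has all entries in $[-1,1]$. So every column of $C$ indexed by $I$ lies within $\sqrt b\,\epsilon$ of the span of the columns outside $I$.

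Fix $I$ and condition on the columns outside it. Their span has codimension at least $t$. The event therefore forces $t^2$ independent standard Gaussians to have absolute value at most $\sqrt b\,\epsilon$, which has probability at most $(\sqrt b\,\epsilon)^{t^2}$. There are at most $b^{t^2}$ choices of $I$. ∎

**Proof of Lemma 3.** We do not optimize exponents. Let $D=n(d+1)$, so that $t^2\ge3D$. Each of $n$, $6t$, $L$ and $\Lambda$ is at most $R_0/10$. By Gaussian concentration, $\|G_l\|\le R_0$ for all $l$, except with probability $(L+1)e^{-R_0^2/8}\le R_0^{-n}$.

Fix $R=2^iR_0$ with $i\ge0$, and consider inputs with $\sigma(X)\ge1/R$. Write
$$Z=G_0\Phi,\qquad M(\delta)=\sum_{l=1}^LG_lSG_l^T,\qquad S=\Phi\operatorname{diag}(\delta)\Phi^T.$$
By homogeneity we may take $\delta$ to be a unit vector.

Suppose $\delta$ and each $x_j$ move by at most $h$. Then $\Phi$ moves by at most $\sqrt n\Lambda h$, and $S$ by at most $\sqrt n(1+2\Lambda)h$. So when the norm bounds hold, we have $\|Z\|\le R^2$, and
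$$Z\text{ and }Z\delta\text{ move by at most }R^3h,\qquad M\text{ moves by at most }R^5h.\tag{4}$$
All nets below are taken in the norm $\max\{\|x_1\|,\|x_2\|,\dots,\|\delta\|\}$.

*Step 1: small singular values of $Z$.* Claim (a) is trivial if $t>n$. Otherwise take an $R^{-11}$-net of the inputs, of size at most $R^{12D}$. Apply Lemma 6 with $T=\Phi$, $b=n$ and $\epsilon=R^{-6}$. At each net point, $\sigma_{n-t+1}(Z)>R^{-7}$ except with probability $R^{-13.5D}$. By a union bound and (4), except with probability $R^{-n}$,
$$\sigma_{n-t+1}(Z)\ge R^{-8}\quad\text{whenever }\sigma(X)\ge1/R .$$

For (b) we treat nearly sparse and spread residuals separately, following Rudelson and Vershynin (2008). Call $\delta$ *spread* if at least $s+1$ of its coordinates have absolute value at least $R^{-14}$.

*Step 2: residuals that are not spread.* These exist only if $s\ge1$. Consider all tuples $(x_1,\dots,x_s,a)\in B^s\times S^{s-1}$ with $\|\sum_ja_j\phi(x_j)\|\ge1/R$. They lie in dimension $s(d+1)\le n/2$, so they have an $R^{-13}$-net of size at most $R^{7n}$.

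At a net point, $\sum_ja_jz_0(x_j)$ has $n$ independent Gaussian coordinates with standard deviation at least $1/R$. Its norm is at most $R^{-9}$ with probability at most $R^{-8n}$. By (4), except with probability $R^{-n}$, we have $\|Za\|\ge R^{-10}$ for all $s$-sparse unit vectors $a$ and all inputs with $\sigma(X)\ge1/R$.

A unit vector $\delta$ that is not spread is within $R^{-13}$ of an $s$-sparse vector. Hence
$$\|Z\delta\|\ge\tfrac12R^{-10}-R^{-11}\ge R^{-11}.$$

*Step 3: spread residuals.* Take an $R^{-82}$-net of the pairs $(X,\delta)$ with $\sigma(X)\ge1/R$ and $\delta$ spread. It has size at most $R^{83D}$. Fix a net point.

Since $\operatorname{diag}(\delta)=\Phi^+S(\Phi^+)^T$ and the pseudoinverse satisfies $\|\Phi^+\|\le R$, we have $\sigma_{s+1}(S)\ge R^{-16}$. As $L(s+1)\ge3t$, the symmetric matrix $T=I_L\otimes S$ has $\sigma_{3t}(T)\ge R^{-16}$.

Let $A$ and $A'$ be the upper and lower $3t$ rows of $[G_1,\dots,G_L]$. They are independent, and $ATA'^T$ is a submatrix of $M$. Apply Lemma 6 with $\epsilon=R^{-30}$ twice: first to $A'T$ with $b=3t$, and then, conditionally on $A'$, to $A(TA'^T)$ with $b=2t$. Except with probability $2R^{-85.5D}$, this gives
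$$\sigma_{2t}(A'T)\ge R^{-46},\qquad\sigma_t(M)\ge\sigma_t(ATA'^T)\ge R^{-76}.$$
By a union bound and (4), except with probability $R^{-n}$, all the pairs satisfy $\sigma_t(M)\ge R^{-77}$.

*Step 4: all scales.* The total failure probability is at most
$$R_0^{-n}+3\sum_{i\ge0}(2^iR_0)^{-n}\le7R_0^{-n}\le2^{-n}.$$
Given $X$ with $\sigma(X)>0$, take the least $R=2^iR_0$ with $R\ge1/\sigma(X)$. Then $R\le R_0/\sigma(X)$, so $\kappa\le R^{-77}$, and (a) and (b) follow. ∎

### B.2 Optimization landscape

**Proof of Lemma 4.** Write $J=[Z^T,\ J_\omega]$. Each row of $J_\omega$ has norm at most $2LR_0^2\|\omega\|$, so
$$\|J_\omega\|\le R_0^4\|\omega\|\le\|\omega\|/\kappa .$$

Suppose $\|Z\delta\|<\kappa\|\delta\|$. By Lemma 3(b), $M$ has $t$ eigenvalues of absolute value at least $\kappa\|\delta\|$. Hence the quadratic form $\operatorname{diag}(2M,-2M)$ is at most $-2\kappa\|\delta\|$ on the unit vectors of a $t$-dimensional subspace $U$.

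Let $V\subset\mathbb R^n$ be spanned by the right singular vectors of $Z$ with singular values below $\kappa$. By Lemma 3(a), $\dim V\le t-1$. So some unit vector $\xi_\omega\in U$ has $J_\omega\xi_\omega\perp V$. The equation $Z^T\xi_w=-J_\omega\xi_\omega$ then has a solution with
$$\|\xi_w\|\le\|J_\omega\|/\kappa\le\|\omega\|/\kappa^2 .$$
Now $J\xi=0$, and (1) gives $\xi^T\nabla^2f\,\xi=\xi^TH_\delta\xi\le-2\kappa\|\delta\|$. ∎

### B.3 Proof of Theorem 4

Work on the event of Lemma 3. Part 1 is immediate from Lemma 4.

**Approximate stationary points.** Set $\kappa=(\sigma/R_0)^{77}$ and $\gamma=\kappa^5\sqrt\varepsilon/(3\Gamma)\le1/3$. Suppose $\theta$ satisfies
$$g(\theta)\le\Gamma,\qquad\|\nabla g(\theta)\|\le\gamma,\qquad\nabla^2g(\theta)\succeq-\gamma^2I.\tag{5}$$
Then $\|w\|\le\sqrt{2\Gamma}/\gamma$ and $\|\omega\|^2\le2\Gamma/\gamma$. In the first case of Lemma 4,
$$\kappa\|\delta\|\le\gamma+\gamma^2\|w\|\le3\Gamma\gamma .$$
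In the second case, evaluating $\nabla^2g$ on $\xi$ gives
$$2\kappa\|\delta\|\le\gamma+\gamma^2+2\gamma^2\|\xi_w\|^2\le2\gamma+4\Gamma\gamma/\kappa^4\le6\Gamma\gamma/\kappa^4 .$$
In both cases $\|\delta\|\le3\Gamma\gamma/\kappa^5=\sqrt\varepsilon$, so $f(\theta)\le\varepsilon$.

**Convergence of PGD.** Let $\chi$ be a smooth nondecreasing function that equals the identity up to $\Gamma+1$ and is constant beyond $\Gamma+2$. Its first three derivatives can be bounded by absolute constants. Put $\tilde g=\chi\circ g$.

On $\{g\le\Gamma+2\}$, both $\|\theta\|$ and $\|\delta\|$ are at most $\sqrt{2\Gamma+4}/\gamma$. So the first three derivatives of $g$ are bounded there by $\mathrm{poly}(R_0,\Gamma,1/\gamma)$. Thus $\tilde g$ satisfies the hypotheses of Theorem 3 on all of $\mathbb R^P$, with $\ell=\rho=\mathrm{poly}(R_0,\Gamma,1/\gamma)\ge1$.

Run PGD on $\tilde g$ with $\varepsilon_0=\gamma^4/\rho$. We bound the trajectory as Ge et al. do. Gradient steps do not increase $\tilde g$. A perturbation increases it by at most $3\varepsilon_0^2/(2\ell)\le1$, and the algorithm goes on to another perturbation only if this increase has been undone.

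Every iterate therefore has $\tilde g\le g(\theta_0)+1\le\Gamma$. Near such points $\tilde g=g$, so the run coincides with PGD on $g$. By Theorem 3, with probability at least $1-\zeta$ it returns a point satisfying (5) within the stated number of iterations. This proves part 2.

**Stability.** With the layer of Lemma 1, the value $\kappa=(2R_0)^{-77}$ works for all $X\in\mathcal X$. Let $\|F'-F\|_r\le\eta$, where $\sqrt n\,\eta\le\kappa/2$. Let $\theta$, with $\|\theta\|\le r$, be a critical point of the loss $f'$ of $F'$ with residual $\delta\ne0$.

The Jacobian $J'=[Z'^T,\ J'_\omega]$ is within $\kappa/2$ of $J$. Since $Z'\delta=0$, we get $\|Z\delta\|<\kappa\|\delta\|$, and so $\sigma_t(M(\delta))\ge\kappa\|\delta\|$. Also, $Z'$ has at most $t-1$ singular values below $\kappa/2$.

The construction in the proof of Lemma 4, applied to $J'$, gives $\xi\in\ker J'$ with $\xi_\omega$ a unit vector in $U$ and $\|\xi_w\|\le2r/\kappa^2+1$. Then
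$$\xi^T\nabla^2f'\,\xi\le\big(-2\kappa+\sqrt n\,\eta\|\xi\|^2\big)\|\delta\|.$$
This is negative once $\eta$ is small in terms of $r$, $\kappa$ and $n$. ∎

## C Omitted Proofs for Section 5

### C.1 Preliminaries

Let $\mathrm{Conf}_n$ be the space of $n$-tuples of distinct points of $\mathbb R^d$. We use two results from topology.

**Proposition 2 (Cohen, 1976; Blagojević et al., 2015, Theorem 6.1).** Let $p$ be an odd prime, and let $\mathbb Z_p$ act on $\mathrm{Conf}_p$ by cyclic shifts. The natural map $H^i(\mathbb Z_p;\mathbb F_p)\to H^i(\mathrm{Conf}_p/\mathbb Z_p;\mathbb F_p)$ is injective for $i\le(d-1)(p-1)$.

Let $\alpha$ be the mod $p$ first Chern class of the line bundle on $\mathrm{Conf}_p/\mathbb Z_p$ defined by the standard character of $\mathbb Z_p$. It is the image of the degree-two polynomial generator of $H^*(\mathbb Z_p;\mathbb F_p)$. So $\alpha^j\ne0$ whenever $2j\le(d-1)(p-1)$.

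**Proposition 3 (Porteous, 1971).** Let $\mathcal V$ be a complex vector bundle of rank $n$ over a manifold $Y$. Let $1\le\tau\le n$ and $b=P-n+\tau\ge1$. If a continuous bundle map $Y\times\mathbb C^P\to\mathcal V$ has rank greater than $n-\tau$ everywhere, then
$$\det\big(c_{\tau+j-i}(\mathcal V)\big)_{1\le i,j\le b}=0 .$$
Here $c_l$ is the $l$-th Chern class, with $c_0=1$ and $c_l=0$ for $l<0$.

This form of the Porteous formula needs no transversality. The map vanishes on no $b$-dimensional subspace, so it gives a nowhere zero section of $\mathrm{Hom}(\mathcal S,\mathcal V)$ over $Y\times\mathrm{Gr}_b(\mathbb C^P)$, where $\mathcal S$ is the tautological bundle. The top Chern class of that bundle therefore vanishes, and its integral over the Grassmannian is the determinant above.

We also need to pass from distinct points to separated points.

**Lemma 7.** There is a continuous map $\mathrm{Conf}_n\to\mathcal X$ that commutes with permutations of the points.

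*Proof.* Let $\mu=\min_{i\ne j}\|x_i-x_j\|_\infty$, and let $\operatorname{clip}$ truncate each coordinate to $[-1,1]$. Set
$$\hat x_j=\frac1{n\sqrt d}\sum_{l=1}^n\operatorname{clip}\Big(\frac{x_j-x_l}\mu\Big)\in B.$$
Given $i\neq j$, we may assume that $x_j$ exceeds $x_i$ by at least $\mu$ in some coordinate. In that coordinate, each summand for $j$ is at least the corresponding summand for $i$, and the summands $l=i$ and $l=j$ are each larger by $1$. Thus $\|\hat x_j-\hat x_i\|\ge2/(n\sqrt d)\ge\Delta$. ∎

### C.2 Proof of Theorem 5

By Bertrand's postulate, there is an odd prime $p$ with $2\tau<p<4\tau\le n$. Let $m=\lfloor n/p\rfloor$ and $e=\lfloor(d-1)/2\rfloor$. Then $m\ge n/(8\tau)$ and $e\ge d/4$, so
$$me\ge\tau.\tag{6}$$
Since $P\le n+\tau\le n+p-1-\tau$, we may append zero coordinates to $\psi$ and assume that $P-n+\tau=p-1$.

**The bundle.** Identify $\mathbb R^d$ with each of $m$ disjoint open balls, and fix $n-mp$ distinct points outside them. Together with Lemma 7, this gives a continuous map $(\mathrm{Conf}_p)^m\to\mathcal X$. It is equivariant for the group $\mathbb Z_p^m$, which acts freely by shifting each block of $p$ points. Put
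$$Y=(\mathrm{Conf}_p/\mathbb Z_p)^m,\qquad\mathcal V=\big((\mathrm{Conf}_p)^m\times\mathbb C^n\big)/\mathbb Z_p^m,$$
where the group permutes the coordinates of $\mathbb C^n$ in the same way.

By equivariance, the evaluation $a\mapsto(a^T\psi(x_j))_{j\le n}$ defines a bundle map $Y\times\mathbb C^P\to\mathcal V$. Its rank is the dimension of the span of the $\psi(x_j)$. By Proposition 3, it suffices to show that the determinant of size $b=p-1$ is nonzero mod $p$.

**Its Chern classes.** Each block contributes the regular representation of $\mathbb Z_p$, which is the sum of all $p$ characters. Let $\alpha_i$ be the class $\alpha$ on the $i$-th factor, and let $\beta_i=\alpha_i^{p-1}$. With coefficients in $\mathbb F_p$,
$$c(\mathcal V)=\prod_{i=1}^m\prod_{a\in\mathbb F_p}(1+a\alpha_i)=\prod_{i=1}^m(1-\beta_i).$$
So $c_l=0$ unless $p-1$ divides $l$, and $c_{p-1}=-\sum_i\beta_i$.

**The determinant.** In row $i$, the index $\tau+j-i$ runs over $p-1$ consecutive integers, exactly one of which is a multiple of $p-1$.

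- For $i>\tau$, that multiple is $0$ and occurs in column $i-\tau$.
- For $i\le\tau$, it is $p-1$ and occurs in column $i-\tau+p-1$.

These columns are all different. Hence the determinant equals
$$\pm(\beta_1+\dots+\beta_m)^\tau .$$

By (6), we can write $\tau=l_1+\dots+l_m$ with $0\le l_i\le e$. Proposition 2 gives $\beta_i^{l_i}\ne0$. By the Künneth formula, $\prod_i\beta_i^{l_i}$ is nonzero, and no other monomial in the expansion has the same multidegree. Its coefficient $\tau!/\prod_il_i!$ is nonzero mod $p$ because $\tau<p$. So the determinant is nonzero. ∎

### C.3 Proof of Theorem 6

**Proof of Lemma 5.** Let $c$ be the corank of $J$. Let $K_-\subset\ker J$ be spanned by the eigenvectors with negative eigenvalues of the restriction of $H_\delta$ to $\ker J$. Then
$$\dim K_-\le c-1=\dim(\ker J^T\cap\delta^\perp).$$
Choose a linear map $T:\mathbb R^P\to\ker J^T\cap\delta^\perp$ with kernel $K_-^\perp$. Choose polynomials $b_j(x)$ of degree at most $n-1$ with $b_j(x_j)=1$ and $b_j(x_i)=0$ for $i\ne j$. Set
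$$E(\theta,x)=\sum_{j=1}^nb_j(x)\Big[\big(T(\theta-\theta_0)\big)_j+\frac{\delta_j}2\|\theta-\theta_0\|^2\Big].$$

At $\theta_0$, the model $F+\eta E$ has Jacobian $J'=J+\eta T$ and weighted Hessian $H'=H_\delta+\eta I$, and $J'^T\delta=0$. The images of $J$ and $T$ are orthogonal, so $\ker J'=\ker J\cap K_-^\perp$. On this space $H'$ is positive definite.

It follows that $J'^TJ'+\lambda H'\succ0$ for all small $\lambda>0$. Otherwise, along a sequence $\lambda\to0$, unit vectors with $\|J'\xi\|^2+\lambda\,\xi^TH'\xi\le0$ would accumulate at a unit vector of $\ker J'$ with $\xi^TH'\xi\le0$.

For such a $\lambda$, take $y_j=F(\theta_0,x_j)-\lambda\delta_j$. The residual at $\theta_0$ is $\lambda\delta\ne0$, and (1) shows that $\theta_0$ is a trap. ∎

**Proof of Theorem 6.** We first show that every model with $P<n+\lfloor\sqrt{nd}/16\rfloor$ satisfies the hypothesis of Lemma 5 at $\theta_0$, for some $X$ and $\delta$.

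*Case 1: $\sqrt{nd}>4n$.* Then $P<\frac5{16}\sqrt{nd}<\sqrt{nd/6}$. By (3), there are $X$ and a unit vector $\delta$ with $J^T\delta=0$ and $H_\delta=0$. The corank is positive and there are no negative eigenvalues.

*Case 2: $\sqrt{nd}\le4n$.* We claim that some $X\in\mathcal X$ gives corank $c\ge\max\{1,P-n+1\}$. If $P<n$, every $X$ does. Otherwise put $\tau=P-n+1\le\sqrt{nd}/16$. Then $4\tau\le n$ and $32\tau^2\le nd$, and the claim follows from Theorem 5 with $\psi=\nabla_\theta F(\theta_0,\cdot)$.

For this $X$ we have $\dim\ker J=P-n+c\le2c-1$. Take any unit vector $\delta\in\ker J^T$. One of $H_\delta$ and $H_{-\delta}=-H_\delta$ has at most $c-1$ negative eigenvalues on $\ker J$, as required.

Now apply this to the model $F+E_0$, for any $E_0\in\mathcal E$. Lemma 5 gives perturbations $E_0+\eta E$, arbitrarily close to $E_0$, for which $\theta_0$ is a trap. This proves density.

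Next suppose $F$ is analytic. The set in question consists of those $E$ for which there exist $X\in\mathcal X$ and $\delta\ne0$ such that the model $F+E$ has $J^T\delta=0$ and $J^TJ+H_\delta\succ0$ at $\theta_0$. This is a first-order condition involving polynomials and analytic functions restricted to $B$. The complement is therefore definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$, and is a finite union of $C^1$ submanifolds (van den Dries and Miller, 1996). By density it has empty interior, so it has measure zero.

Finally, density near $E=0$ shows that no model with this many parameters is stably benign. This is the lower bound on $P^*$, and Theorem 4 gives the upper bound. ∎
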